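# Box constrained $\ell_1$ optimization in random linear systems – a single matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stojnic [1] determined, in every dimension, the probability that box constrained $\ell_1$ optimization recovers a given binary or box-constrained vector from Gaussian measurements. This probability is an average over matrices, and below the phase transition it is exponentially small. We ask how many vectors a single matrix recovers. When zeros outnumber ones, we prove that the answer is $1+o(1)$ times the average everywhere below the transition. So the finite dimensional formula, and not only its exponential rate, describes a typical matrix. Laws of large numbers follow for the $k$-sets and the faces of Gaussian point sets whose dimension is proportional to their size. We also show that the objective is essential: without it, a typical matrix recovers exponentially fewer binary vectors than the average predicts.

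**Index Terms: box-constrained $\ell_1$; linear systems; second moment; $k$-sets; Gaussian polytopes.**

## 1 Introduction

Let $A$ be an $m\times n$ matrix with i.i.d. standard normal entries, and let $\tilde x\in[0,1]^n$. To recover $\tilde x$ from $A\tilde x$ one solves

$$\min\ \|x\|_1\quad\text{subject to}\quad Ax=A\tilde x,\quad x\in[0,1]^n. \tag{1}$$

The *pattern* $\sigma\in\{0,1,*\}^n$ of $\tilde x$ records which entries equal $0$, equal $1$, or lie strictly between. Whether $\tilde x$ is the unique solution of (1) depends only on $A$ and $\sigma$. Let $\mathcal P$ be the set of patterns with $n_0,n_1,n_*$ entries of the three kinds, and let $N=N(A)$ be the number of them that $A$ recovers. The binary $\ell_1$ of [1] is the case $n_*=0$. The box $\ell_1$ has $n_*=k$ and $n_1=k_\mu$.

Paper [1] computes the success probability $p_{cor}$, and hence $\mathbb EN=|\mathcal P|\,p_{cor}$. In practice, however, the matrix is drawn once and the signal varies. When $p_{cor}$ is exponentially small, $\mathbb EN$ could be produced by rare matrices. Does it say what the matrix at hand does?

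We work in the linear regime

$$\frac{n_j}{n}\to p_j\ \ (j=0,1,*),\qquad \frac mn\to\alpha\in(p_*,1),\qquad p_0>p_1,\qquad p_1+p_*>0, \tag{2}$$

with $n_j=0$ whenever $p_j=0$. For the box $\ell_1$, the condition $p_0>p_1$ is $\mu>1/2$ in the notation of [1]. The phase transition [2, 3, 4] is at

$$\alpha_w=\min_{b\ge0}\big\{p_0\,\mathbb E(g-b)_+^2+p_1\,\mathbb E(g+b)_+^2+p_*(1+b^2)\big\},\qquad g\sim\mathcal N(0,1).$$

We prove that $N/\mathbb EN\to1$ in $L^1$ for every $\alpha\neq\alpha_w$. For $\alpha>\alpha_w$ this is immediate, so the content lies in $p_*<\alpha<\alpha_w$.

Earlier work on the linear regime concerns averages. Expected face numbers of projected simplices and Gaussian polytopes were studied in [5, 6, 7]. The transition for general c0nes was located in [8], and its profile was found in [9]. The decay rate of $p_{cor}$ is given in [2]. Expected face numbers of other random cones are treated in [10]. Closest to our question, Leroux and Rademacher [11] estimate the expected numbers of $k$-facets and of pairs of disjoint facets. Below the transition, first moments only bound $N$ from above. Laws of large numbers and central limit theorems for Gaussian polytopes are known in fixed dimension [12, 13]. We know of no such law below the transition in proportional dimension.

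We use the second moment method and a two-point Kac–Rice formula, as Subag [14] did for critical points of spin glasses. The main new ingredient is an inequality for Gaussian integrals over four rays in a plane (Lemma 2). It controls all overlaps between two faces at once.

Section 2 treats the box $\ell_1$, allowing $n_*=0$. Section 3 turns to the binary $\ell_1$, to $k$-sets, and to the role of the objective.

## 2 Box $\ell_1$

Write $\varphi,\Phi$ for the standard normal density and distribution function, and $\varphi_k$ for the standard normal density in dimension $k$. The constants $C,c>0$ do not depend on $n$. Set

$$\mathcal O_\sigma=\{w: w_i\ge0\text{ if }\sigma_i=0,\ \ w_i\le0\text{ if }\sigma_i=1\},\qquad \mathcal C_\sigma=\mathcal O_\sigma\cap\{\textstyle\sum_i w_i\le0\}.$$

The internal angle of a face of a polyhedral cone is its Gaussian measure within its span. The external angle is the internal angle of its normal cone. The sum of their products over the $l$-faces is denoted $v_l$. We start from the following known facts.

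**Theorem 1.** ([1] for (a); [15, 16] for (b)–(d))

(a) *The pattern $\sigma$ is recovered if and only if $\ker A\cap\mathcal C_\sigma=\{0\}$.*

(b) *If a polyhedral cone $\mathcal C\ne\mathbb R^n$ has interior points, then almost surely $\ker A\cap\mathcal C=\{0\}$ is equivalent to $A\mathcal C\ne\mathbb R^m$.*

(c) *If a polyhedral cone $\mathcal D\subset\mathbb R^m$ is not a subspace, then $v_{m-1}(\mathcal D)+v_{m-3}(\mathcal D)+\dots=1/2$.*

(d) *If $P$ projects orthogonally onto a uniformly random $(l+1)$-dimensional subspace, then $\mathbb Ev_l(P\mathcal D)=v_l(\mathcal D)$ for every polyhedral cone $\mathcal D$.*

Since $v_l(\mathbb R^m)=0$ for $l<m$, it follows that

$$N=\sum_{l=m-1,m-3,\dots}\mathbb E[Y_l\mid A],\qquad Y_l=2\sum_{\sigma\in\mathcal P}v_l(B\mathcal C_\sigma), \tag{3}$$

where $B=PA$ is a standard Gaussian $(l+1)\times n$ matrix. The expectation of (3) is the angle sum of [1]. We will show that its relevant terms concentrate one by one.

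Until the final step, fix a sequence $l=l(n)$ and put $d=l+1$ and $Y=Y_l$. During this part $\alpha$ stands for $d/n$, which is assumed to converge to a point of $(p_*,\alpha_w)$, and $p_j$ stands for $n_j/n$. We may pass to subsequences freely.

### 2.1 Internal and external angles

As in [1], the $l$-faces of $\mathcal C_\sigma$, $l\ge1$, are of two types. Both are indexed by sets $S$ containing all entries labelled $*$.

For the first type, $|S|=d$. Let $E_S=\{w\in\mathbb R^S:\sum w_i=0\}$, with orthogonal projection $P_S$. The face and its normal cone are

$$F_{\sigma,S}=\mathcal O_\sigma\cap E_S,\qquad G_{\sigma,S}=\{\varrho\mathbf 1+s:\ \varrho\ge0,\ s\in\mathcal O_\sigma^\circ,\ s_S=0\},$$

where $^\circ$ denotes the polar cone. Sets $S$ with $\dim F_{\sigma,S}<l$ contribute nothing to the integrals below.

For the second type, $|S|=l$ and the face is $\mathcal C_\sigma\cap\mathbb R^S$. The product of its two angles is at most $2^{-(n-n_*)}$.

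A *mark* is a quadruple $\omega=(\sigma,S,w,y)$ with $\sigma\in\mathcal P$, $w\in F_{\sigma,S}$ and $y\in G_{\sigma,S}$. Let $\mathfrak m$ be counting measure in $(\sigma,S)$ times Lebesgue measure on $E_S\times E_S^\perp$, restricted to marks.

The quantity $2v_l(B\mathcal C_\sigma)$ is the sum of the internal angles of the facets of $B\mathcal C_\sigma$. Almost surely, the facets are the images of those $l$-faces whose normal cone contains $B^Tv$, where $v$ is a unit normal of the image. Let $J_S$ be the absolute determinant of $B:E_S\to BE_S$. For each of the two unit normals $v$ of $BE_S$, place the mass

$$(2\pi)^{-l/2}e^{-|Bw|^2/2}J_S\,dw$$

on the marks $(\sigma,S,w,B^Tv)$. This defines a random measure $\Xi$. Its total mass is the part of $Y$ due to faces of the first type.

We use the weighted Kac–Rice formula [17, Chapter 6]. For a smooth Gaussian field $X$ with nondegenerate values and almost surely nondegenerate zeros, it states that

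$$\mathbb E\sum_{X(v)=0}f(v)=\int p_{X(v)}(0)\,\mathbb E\big[|\det X'(v)|\,f(v)\mid X(v)=0\big]\,dv .$$

Take $X(v)=P_SB^Tv$ on the sphere $\mathbb S^l$, whose Jacobian is $J_S$. The weight $e^{-|Bw|^2/2}$ contributes $(1+|w|^2)^{-l/2}$. It also changes the covariance of the $l$ rows of $B$ in directions orthogonal to $v$ to $(I+ww^T)^{-1}$, under which $\mathbb EJ_S^2=l!/(1+|w|^2)$. Thus

$$\Lambda:=\mathbb E\,\Xi=|\mathbb S^l|\,l!\,(2\pi)^{-l}(1+|w|^2)^{-(l+2)/2}\varphi_{n-l}(y)\,\mathfrak m. \tag{4}$$

Equivalently, $\Lambda$ is obtained from $2\varphi_l(u)\varphi_{n-l}(y)\,\mathfrak m$ by setting $w=u/\eta$, where $\eta>0$ is independent with density $\eta e^{-\eta^2/2}$.

### 2.2 A scalar model

Let $\pi_0(s)=\max(s,0)$, $\pi_1(s)=\min(s,0)$ and $\pi_*(s)=s$. Given $\lambda\in(0,1]$ and $b\in\mathbb R$, draw a label $j$ and a real number $g$ with joint density

$$q_j\,\varphi(g)\exp\big(-\tfrac12(\lambda^{-2}-1)\pi_j(g-b)^2\big),$$

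where $q_j$ is chosen so that label $j$ has probability $p_j$. Put

$$u=\pi_j(g-b)/\lambda,\qquad r=g-\pi_j(g-b).$$

Call the triple $(j,u,r)$ *active* if $u\ne0$, and let $\nu$ be its law.

With $\|(u,r)\|^2=u^2+r^2+2\lambda ur$, we have $\nu=e^{-\|(u,r)\|^2/2}\nu_0$. For label $j$, the measure $\nu_0$ is $q_j/\sqrt{2\pi}$ times the following.

| label | $dr$ on | $\lambda\,du$ on |
|---|---|---|
| $0$ | $u=0,\ r<b$ | $r=b,\ u>0$ |
| $1$ | $u=0,\ r>b$ | $r=b,\ u<0$ |
| $*$ | – | $r=b,\ u\in\mathbb R$ |

**Lemma 1.** *One can choose $(\lambda,b)$ in a fixed compact subset of $(0,1)\times(0,\infty)$ so that*

$$\nu(\text{active})=\alpha,\qquad \mathbb Eu=\mathbb Er=\mathbb Eur=0,\qquad \mathbb Eu^2=\alpha,\qquad \mathbb Er^2=1-\alpha .$$

*Moreover, $q_0>q_1$.*

*Proof.* For each label, the laws of $g-b$ form an exponential family with parameter $-b$. So $\mathbb Eu$ is strictly decreasing in $b$. It is positive at $b=0$ because $p_0>p_1$, and negative for large $b$ because $p_1+p_*>0$. Let $b(\lambda)>0$ be its zero, which depends continuously on all parameters. Let $\alpha(\lambda)$ be the resulting probability of being active.

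Integration by parts in $g$ gives $\mathbb E(r+u/\lambda)=0$, so $\mathbb Er=0$. Explicitly,

$$b\,\alpha(\lambda)=(q_0-q_1)\varphi(b),$$

whence $q_0>q_1$. Also $ur=bu$. Integration by parts on each ray gives $\mathbb Eu(u+\lambda b)=\alpha(\lambda)$ and $\mathbb E(r-b)r=1-\alpha(\lambda)$. This proves the moment identities with $\alpha(\lambda)$ in place of $\alpha$.

At $\lambda=1$, the equation $\mathbb Eu=0$ is the optimality condition in the definition of $\alpha_w$. Hence $\alpha(1)=\mathbb Eu^2=\alpha_w+o(1)$.

Since $q_0\Phi(b)\le1$, we have $b\,\alpha(\lambda)\le2\varphi(b)$. So $b$ is bounded while $\alpha(\lambda)$ stays away from zero. For bounded $b$, labels $0$ and $1$ are active with vanishing probability as $\lambda\to0$. Therefore $\alpha(\lambda)\to p_*$, uniformly in $n$. The intermediate value theorem now gives $\lambda$, bounded away from $0$ and $1$. $\square$

We fix these parameters and assume that they converge. Because $\lambda<1$, the form $\|\cdot\|^2$ is positive definite. This is where $\alpha<\alpha_w$ enters.

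**Lemma 2.** *For every $\theta\in\mathbb R^2$,*

$$\Psi(\theta):=\int e^{-\|(u,r)-\theta\|^2/2}\,d\nu_0\le e^{-c\min\{1,|\theta|^2\}} .$$

*Each of the four ray weights $q_0,\ q_1,\ \lambda(q_0+q_*),\ \lambda(q_1+q_*)$ is at most $e^{-c}$.*

*Proof.* Write $\theta=(s,b-p)$. Completing squares gives $\Psi=\Psi_1+\Psi_2$, where

$$\Psi_1=e^{-(1-\lambda^2)s^2/2}\big[q_1+(q_0-q_1)\Phi(p-\lambda s)\big],$$

$$\Psi_2=\lambda e^{-(1-\lambda^2)p^2/2}\big[q_1+q_*+(q_0-q_1)\Phi(s-\lambda p)\big].$$

On differentiating in $s$, the two terms containing $\varphi$ cancel, because

$$(1-\lambda^2)s^2+(p-\lambda s)^2=(1-\lambda^2)p^2+(s-\lambda p)^2 .$$

Hence $\partial_s\Psi=-(1-\lambda^2)s\Psi_1$. For each $p$, therefore, $\Psi$ decreases strictly as $s$ moves away from $0$.

At $s=0$ we have $\partial_p\Psi=(1-\lambda^2)\varphi(p)\,[q_0-q_1-f(\lambda p)]$, where

$$f(x)=\frac{x}{\varphi(x)}\big[(q_0+q_*)\Phi(-x)+(q_1+q_*)\Phi(x)\big].$$

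For $x\le0$ we have $f(x)\le0<q_0-q_1$. For $x>0$ we have $f'(x)>0$, by the standard bound $(1+x^2)\Phi(-x)>x\varphi(x)$.

Since $\mathbb Eu=\mathbb Er=0$, the point $\theta=0$ is critical. It is therefore the unique maximum, with value $1$, and the two derivative formulas show that its Hessian is negative definite. Monotonicity in $s$ and then in $p$ keeps $\Psi$ uniformly below $1$ outside any neighbourhood of $0$. This proves the bound. Sending $\theta$ to infinity along each ray gives the last assertion. $\square$

### 2.3 Computing $\mathbb EY$

Take $n$ triples $(\sigma_i,u_i,r_i)$. Let $S$ be the set of active indices, and put

$$\chi=\delta\big(\textstyle\sum_i u_i\big)\,\mathbf 1\{\sigma\in\mathcal P,\ |S|=d\},$$

where $\delta$ is the Dirac delta. Parametrize $z\in G_{\sigma,S}$ as $z=r-t\mathbf 1/\sqrt n$ with $t\le b\sqrt n$. Lebesgue measure on $E_S$ is $\sqrt d\,\delta(\sum u_i)\,du_S$. On $E_S^\perp$ it is $\sqrt{d/n}\,dt\,dr_{S^c}$. Consequently

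$$(2\pi)^{-n/2}\,\mathfrak m(du\,dz)=\kappa\,\chi\,\nu_0^{\otimes n}\,dt,\qquad \kappa=\frac d{\sqrt n}\,\lambda^{-d}\prod_{j:\,n_j>0}q_j^{-n_j}. \tag{5}$$

On the support of $\chi$ we have $\langle u,r\rangle=0$, so there $\nu^{\otimes n}=e^{-(|u|^2+|r|^2)/2}\nu_0^{\otimes n}$.

We need a crude estimate and a precise one. For the crude one, sum over the position of an active index and integrate the delta function in that coordinate. Lemma 2 then gives, for all $\theta_1,\theta_2\in\mathbb R^n$,

$$\int\chi\prod_i e^{-\|(u_i-\theta_{1i},\,r_i-\theta_{2i})\|^2/2}\,d\nu_0^{\otimes n}\le Cn\exp\Big(-c\sum_i\min\{1,\theta_{1i}^2+\theta_{2i}^2\}\Big). \tag{6}$$

The precise estimate involves a second mark $\omega'=(\sigma',S',w',y')$. Call it *regular* if the following hold.

- **(R1)** $(\log n)^{-2}\le|w'|/\sqrt n\le(\log n)^2$. Both $\big||y'|^2-(1-\alpha)n\big|$ and $|\sum y_i'|$ are at most $n^{3/4}$. All $|y_i'|$ and $\sqrt n|w_i'|/|w'|$ are at most $\log n$.
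- **(R2)** $|y_i'-y_j'|\ge n^{-10}$ whenever $i\notin S'$ and $j\ne i$.
- **(R3)** For a fixed small $c$ and all $\xi\in\mathbb R^3$,
$$\sum_i\min\big\{1,\ \xi_1^2\,n w_i'^2/|w'|^2+(\xi_2y_i'+\xi_3)^2\big\}\ge cn\min\{1,|\xi|^2\}.$$

For regular $\omega'$ and $T\in\mathbb R^3$ set

$$\theta_1=T_1\frac{w'}{|w'|},\qquad \theta_2=T_2\frac{y'}{|y'|}+T_3\frac{\mathbf 1}{\sqrt n}. \tag{7}$$

Under $\mathbb P_T$, let the triples be independent with laws proportional to $e^{\theta_{1i}u+\theta_{2i}r}\nu$. The three unit vectors in (7) are orthonormal up to $O(n^{-1/4})$. Expanding the moment generating function with Lemma 1 gives, uniformly for $|T|\le\log n$,

$$\chi\,e^{-|u-\theta_1|^2/2-|r-\theta_2|^2/2}\,\nu_0^{\otimes n}=(1+o(1))\,e^{-[(1-\alpha)T_1^2+\alpha T_2^2+\alpha T_3^2]/2}\,\chi\,\mathbb P_T. \tag{8}$$

Let $L$ be the vector consisting of the indicator of activity and the indicators of those labels among $1,*$ that occur. Let $D\in\{3,4\}$ be the dimension of $(L,u)$. Let $\gamma(t)$ be the value at $0$ of the normal density with the covariance of $(L,u)$ and mean $t\operatorname{Cov}((L,u),r)$.

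**Lemma 3.** *Put $s_1=\langle u,y'\rangle/|y'|$ and $s_2=\langle r,w'\rangle/|w'|$, and fix $K$. Uniformly over regular $\omega'$, $|T|\le\log n$ and $n^{-K}\le\varepsilon_1,\varepsilon_2\le n^{-1/4}$,*

$$\mathbb E_T\,\chi=n^{-D/2}\big(\gamma(T_3)+o(1)\big),$$

$$\mathbb E_T\Big[\chi\,e^{-s_1^2/2\varepsilon_1^2-s_2^2/2\varepsilon_2^2}\Big]=n^{-D/2}\frac{\varepsilon_1\varepsilon_2}{\sqrt{\alpha(1-\alpha)}}\big(\gamma(T_3)+o(1)\big).$$

*If an event $\mathcal A$ depends on at most $n/2+1$ of the triples, then*

$$\mathbb E_T[\chi\mathbf 1_{\mathcal A}]\le C\big(\mathbb P_T(\mathcal A)+e^{-cn}\big). \tag{9}$$

*When $T_1=T_2=0$, the first formula and (9) need no mark $\omega'$.*

*Proof.* We follow the Fourier proof of the local limit theorem. The differences of the values of $L$ generate $\mathbb Z^{D-1}$. Given $L$, one of $u,r$ is constant and the other has a bounded density of bounded variation. Both cases occur. So $(L,u,r)$ has nonsingular covariance, and its characteristic function has modulus at most $e^{-c\min\{1,|\zeta|^2\}}$ for $\zeta\in[-\pi,\pi]^{D-1}\times\mathbb R^2$. This remains true under the tilts, which tend to zero uniformly.

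By (R3), the characteristic function of

$$\Big(\sum L_i,\ \sum u_i,\ \sqrt n\,s_1,\ \sqrt n\,s_2\Big)$$

has modulus at most $e^{-cn\min\{1,|\zeta|^2\}}$. Apply Fourier inversion, and let $\zeta_u,\zeta_s$ be the frequencies of $\sum u_i$ and $\sqrt n s_1$.

Where $|\zeta_u|\ge n^2(1+|\zeta_s|)$, integrate out the lattice frequencies first. There are then exactly $d$ active indices, and they give the bound $(C/|\zeta_u|)^d$. The remaining region has polynomial volume, when weighted by the Fourier transforms of the two Gaussian factors. So only $|\zeta|=O(n^{-1/2})$ contributes to the leading order.

In that range, (R1) and a Taylor expansion give the Gaussian characteristic function. Its three blocks are asymptotically independent, because the vectors in (7) are asymptotically orthonormal and $\mathbb Eur=0$. The block $(\sum L_i,\sum u_i)$ gives $n^{-D/2}\gamma(T_3)$. The variables $s_1,s_2$ have means $o(1)$ and variances $\alpha+o(1)$ and $1-\alpha+o(1)$. This proves the second formula. Omitting $s_1,s_2$ proves the first.

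For (9), suppose some index on which $\mathcal A$ does not depend is active. Integrate the delta function against the bounded conditional density of the first such $u_i$. The probability that there is no such index is at most $e^{-cn}$. In that case drop $\mathcal A$ and use any active index. $\square$

By (4) and (5), the total mass of $\Lambda$ is

$$2\kappa\int dt\int\chi\,e^{-|u|^2/2-|r-t\mathbf 1/\sqrt n|^2/2}\,d\nu_0^{\otimes n}.$$

The part with $|z|>n$ is at most $e^{-cn^2}$, while $\kappa\ge e^{-Cn}$. On the rest, $|t|\le n^2$. Since $\langle u,z\rangle=0$, estimate (6) applies and removes $|t|>\log n$. The remaining range is covered by (8) and Lemma 3.

For the faces of the second type, expand the $n$th power of

$$\Psi(0,b)=\tfrac12(1+\lambda)(q_0+q_1)+\lambda q_* .$$

This shows that they contribute at most $C\kappa\Psi(0,b)^n\le\kappa e^{-cn}$ to $\mathbb EY$. Altogether,

$$\mathbb EY=(2+o(1))\,\kappa\,n^{-D/2}\int e^{-\alpha t^2/2}\gamma(t)\,dt. \tag{10}$$

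Formulas (5) and (6) hold for any size of $S$, with the same $\lambda,b,q_j$. So does the bound for the second type. Hence

$$\mathbb EY_{l'}\le n^C\lambda^{l-l'}\kappa\qquad(0\le l'\le l). \tag{11}$$

For $l'=0$ use $\mathbb EY_0\le\mathbb EY_1$. By (3), these are the values of $\mathbb EN$ for one row and for two rows.

Finally, *regular marks carry all but a fraction $o(1)$ of $\Lambda$*. To see this, restrict to $|t|\le\log n$ and $1/\log n\le\eta\le\log n$. Condition (R3) holds once each of the sets

$$\{i:\sqrt n|w_i'|\ge|w'|\},\qquad\{i:y_i'\in[-2,-1]\},\qquad\{i:y_i'\in[-4,-3]\}$$

has linear size. Split every sum into two halves. Failure of regularity is then covered by $O(n^2)$ events of the kind in (9), each of probability $O(n^{-10})$. This is negligible compared with $n^{-D/2}$.

### 2.4 Computing the second moment

Apply the Kac–Rice formula to the normals $v,v'$ of $BE_S$ and $BE_{S'}$, where $S\ne S'$. Almost surely $R=\langle v,v'\rangle$ lies in $(-1,1)$. The vectors $y=B^Tv$ and $y'=B^Tv'$ are standard normal with correlation $R$. Write $\varphi^R$ for their joint density. Put

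$$z=\frac y{\sqrt{1-R^2}},\quad h=\frac R{\sqrt{1-R^2}},\quad W=[\,w\ \ w'\,],\quad \Delta=\det(I_2+W^TW),\quad \Sigma=(I+WW^T)^{-1}.$$

The components of $Bw$ and $Bw'$ in $\operatorname{span}(v,v')$ are determined by $y,y'$. The $l-1$ rows of $B$ in the remaining directions form an independent standard Gaussian matrix $\Gamma$. So the weight $e^{-|Bw|^2/2-|Bw'|^2/2}$ contributes $Q\Delta^{-(l-1)/2}$, where

$$Q=\exp\big(-\tfrac12(1+h^2)\langle w,y'\rangle^2-\tfrac12\langle w',z\rangle^2\big).$$

It also changes the covariance of the rows of $\Gamma$ to $\Sigma$.

Let $U$ be the orthogonal complement of $P_Sy'$ in $E_S$, and $U'$ that of $P_{S'}z$ in $E_{S'}$. Then

$$J_S=\frac{|P_Sy'|}{\sqrt{1-R^2}}\,\big|\det\Gamma|_U\big|,\qquad J_{S'}=|P_{S'}z|\,\big|\det\Gamma|_{U'}\big| .$$

The compression of $\Sigma$ to $U$ has determinant $\det(I_2+W^TP_{U^\perp}W)/\Delta$. Therefore

$$\mathbb E[J_S^2J_{S'}^2]=((l-1)!)^2(1-R^2)^{-1}\Delta^{-2}HH'M,$$

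where

$$H=|P_Sy'|^2\det(I_2+W^TP_{U^\perp}W),\qquad H'=|P_{S'}z|^2\det(I_2+W^TP_{U'^\perp}W).$$

Hadamard's inequality gives

$$\begin{aligned}H&\le\big(|P_Sy'|^2+\langle w,y'\rangle^2\big)\big(1+|P_{U^\perp}w'|^2\big),\\ H'&\le\big(|P_{S'}z|^2+\langle w',z\rangle^2\big)\big(1+|P_{U'^\perp}w|^2\big).\end{aligned} \tag{12}$$

The last factor is $M=\mathbb E[(\det X)^2(\det X')^2]/((l-1)!)^2$. Here $X,X'$ are standard Gaussian square matrices of order $l-1$. Their pairs of $i$th columns are independent over $i$ and have correlation $c_i$, where the $c_i$ are the cosines of the principal angles between $\Sigma^{1/2}U$ and $\Sigma^{1/2}U'$.

Each squared determinant is quadratic in each column, so $M$ is affine in each $c_i^2$. If $j$ of the $c_i$ equal $1$ and the others vanish, Gram–Schmidt gives $M=\prod_{i=1}^{j}(l-i+2)/(l-i)$. Thus

$$M=\mathbb E\,\frac{l(l+1)}{(l-Z)(l-Z+1)},$$

where $Z$ is a sum of independent Bernoulli variables with means $c_i^2$.

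The spaces $\Sigma^{1/2}U$ and $\mathbb R^S$ share a subspace of bounded codimension, and likewise for $S'$. Hence $\sum c_i^2=|S\cap S'|+O(1)$. Using Hoeffding's inequality for the second assertion, we obtain

$$M\le n^2\ \text{ always},\qquad M=(1-\alpha)^{-2}+o(1)\ \text{ if }|S\cap S'|=\alpha^2n+o(n). \tag{13}$$

Collecting the factors, the density of $\mathbb E[\Xi\otimes\Xi]$ with respect to $\mathfrak m\otimes\mathfrak m$ on $S\ne S'$ is

$$\frac{|\mathbb S^l||\mathbb S^{l-1}|((l-1)!)^2}{(2\pi)^l}\int_{-1}^1(1-R^2)^{(l-4)/2}\varphi^R(y,y')\,\Delta^{-(l+3)/2}QHH'M\,dR .$$

Divide this by the density (4) at $\omega'$ and integrate over $\omega$ with $S\ne S'$. Call the result $\mathcal J(\omega')$.

To simplify it, let $\Sigma'=(I+w'w'^T)^{-1}$, so that $\Delta=(1+|w'|^2)(1+w^T\Sigma'w)$. Use the identities

$$(1+x)^{-(l+3)/2}=\frac{2^{-(l+1)/2}}{\Gamma(\frac{l+3}2)}\int_0^\infty\eta^{l+2}e^{-\eta^2(1+x)/2}\,d\eta,$$

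$$e^{-u^T\Sigma'u/2}=\sqrt{1+|w'|^2}\int\varphi(a)\,e^{-|u-aw'|^2/2}\,da .$$

Change variables from $(w,y,R)$ to $(u,z,h)$, where $u=\eta w$. Faces and normal cones are invariant under these scalings. The powers of $1+|w'|^2$ cancel, and the duplication formula for the gamma function gives

$$\begin{aligned}\mathcal J(\omega')=\frac2{l(l+1)}&\int_0^\infty\! d\eta\iint da\,dh\ \eta^2\varphi(\eta)\varphi(a)\sqrt{1+h^2}\\ &\times\int_{S\ne S'}e^{-|u-aw'|^2/2-|z-hy'|^2/2}\,QHH'M\ \frac{\mathfrak m(du\,dz)}{(2\pi)^{n/2}} .\end{aligned} \tag{14}$$

This is a mixture of shifted copies of the first moment integral. After the substitution (5), the shifts are those of (7), with

$$T=(a|w'|,\ h|y'|,\ t).$$

### 2.5 Asymptotics

**Lemma 4.** *Uniformly over regular marks, $\mathcal J(\omega')\le(1+o(1))\,\mathbb EY$.*

*Proof.* By (10), contributions of size $o(\kappa n^{-2})$ may be discarded.

*Step 1: polynomial bounds.* Put $\rho=|a|+|u-aw'|+|z-hy'|$. Since $S\ne S'$, condition (R2) gives $|P_Sy'|\ge n^{-10}/2$. Since $P_Sz=0$, we have $|h|\,|P_Sy'|\le\rho$. So $|h|,|u|,|z|,|t|$ are all at most $n^C(1+\rho)$. The factor $Q^{1-\lambda}$ absorbs the inner products in (12). With (13), this gives

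$$\eta^2\sqrt{1+h^2}\;Q^{1-\lambda}HH'M\le n^C(1+\rho)^C(1+\eta^2). \tag{15}$$

There are at most $6^n$ pairs $(\sigma,S)$, so by Gaussian tails the region $\rho>n$ contributes at most $e^{-cn^2}$. Assume $\rho\le n$ from now on.

*Step 2: large shifts.* The Gaussian factor in (14) equals the product in (6) times

$$e^{\lambda\langle u-aw',\,z-hy'\rangle}=e^{-\lambda h\eta\langle w,y'\rangle-\lambda a\langle w',z\rangle},$$

because $\langle u,z\rangle=\langle w',y'\rangle=0$. Completing squares shows that this factor times $Q^\lambda$ is at most $e^{\lambda(\eta^2+a^2)/2}$. By (5), (6), (15) and (R3), the integrand in $(\eta,a,h,t)$ is therefore at most

$$n^C\kappa\,(1+\eta^2)\,e^{-(1-\lambda)(\eta^2+a^2)/2}\,e^{-c\min\{n,|T|^2\}} .$$

The ranges of $a,h,t$ are polynomial in $n$. So we may restrict to $|T|\le\log n$ and $n^{-K}\le\eta\le\log n$, for a large fixed $K$.

*Step 3: small shifts.* Now use (8). Bernstein's inequality, applied to the two halves of each sum, and (9) allow us to assume the following, at a cost of $\kappa e^{-n^c}$:

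$$|S\cap S'|\sim\alpha^2n,$$

$$|P_Sy'|^2\sim\alpha|y'|^2,\qquad |w'-P_Sw'|^2\sim(1-\alpha)|w'|^2,\qquad \langle w',P_Sy'\rangle=o(|w'||y'|),$$

$$|P_{S'}z|^2\sim|u-P_{S'}u|^2\sim\alpha(1-\alpha)n,\qquad \langle u,P_{S'}z\rangle=o(n).$$

These relations use Lemma 1, (R1) and $\langle w',y'\rangle=\langle w',\mathbf 1\rangle=0$. Because of the factor $Q$, we may also assume $|\langle w,y'\rangle|,|\langle w',z\rangle|\le\log n$. Then (12) and (13) give

$$HH'M\le(1+o(1))\,\alpha^3(1-\alpha)\,n^2\,|w'|^2|y'|^2\,\eta^{-2}.$$

Insert this bound and drop the restrictions on the triples. Since $\langle w',z\rangle=\langle w',r\rangle$, Lemma 3 evaluates $\mathbb E_T[\chi Q]$, with

$$\varepsilon_1=\frac{\eta}{|y'|\sqrt{1+h^2}},\qquad \varepsilon_2=\frac1{|w'|}.$$

Use $\varphi(a)\le\varphi(0)$ and $da\,dh=dT_1\,dT_2/(|w'||y'|)$. The integral over $T_3$ reproduces (10), and what remains is

$$\frac{\mathcal J(\omega')}{\mathbb EY}\le(1+o(1))\,\frac{\alpha^3(1-\alpha)n^2}{l^2\sqrt{\alpha(1-\alpha)}}\;\varphi(0)\int_0^\infty\!\eta\varphi(\eta)\,d\eta\iint e^{-[(1-\alpha)T_1^2+\alpha T_2^2]/2}\,dT_1\,dT_2 .$$

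Both $\varphi(0)$ and the integral over $\eta$ equal $(2\pi)^{-1/2}$. The double integral equals $2\pi/\sqrt{\alpha(1-\alpha)}$. So the right side is $(1+o(1))\alpha^2n^2/l^2=1+o(1)$. $\square$

It remains to treat $S=S'$. Fix $S$ and a generic pair $(w,y)$, with $y=\varrho\mathbf 1+s$. The signs of $w$ and $s$ assign each index to one of the four rays. The sum of $\lambda^d\prod_iq_{\sigma_i}$ over all compatible labellings is the product of the corresponding ray weights. By Lemma 2 this is at most $e^{-cn}$. Hence at most $\kappa e^{-cn}$ patterns in $\mathcal P$ are compatible with $(w,y)$. The mass that $\Xi$ gives to any one set $S$ is therefore at most $2\kappa e^{-cn}=o(\mathbb EY)$.

Let $Y^{reg}\le Y$ be the $\Xi$-mass of the regular marks. Section 2.3 gives $\mathbb EY^{reg}\sim\mathbb EY$. Lemma 4 and the preceding paragraph give $\mathbb E(Y^{reg})^2\le(1+o(1))(\mathbb EY)^2$. Consequently

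$$\mathbb E|Y-\mathbb EY|=o(\mathbb EY). \tag{16}$$

We can now state the main result.

**Theorem 2.** (Binary and box $\ell_1$ – a single matrix) *Assume (2), with $n_j=0$ whenever $p_j=0$, and let $\alpha\ne\alpha_w$. The number $N$ of patterns in $\mathcal P$ that (1) recovers satisfies*

$$\mathbb E\left|\frac{N}{|\mathcal P|\,p_{cor}}-1\right|\longrightarrow0 .$$

*Proof.* Let $\alpha<\alpha_w$. By (10) and (11) with $l=m-1$, the terms of (3) with index below $m-\sqrt n$ have total expectation $o(\mathbb EN)$. Since (16) holds along every sequence with $l/n\to\alpha$, it holds uniformly over the remaining terms. Jensen's inequality gives

$$\mathbb E|N-\mathbb EN|\le\sum_l\mathbb E|Y_l-\mathbb EY_l|=o(\mathbb EN).$$

Let $\alpha>\alpha_w$. For $b\ge0$ we have $b\mathbf 1+\mathcal O_\sigma^\circ\subset\mathcal C_\sigma^\circ$. So the statistical dimension $\mathbb E\operatorname{dist}^2(g,\mathcal C_\sigma^\circ)$, with $g$ standard normal in $\mathbb R^n$, is at most $(\alpha_w+o(1))n$. When $m$ exceeds the statistical dimension by $cn$, the success probability tends to one [8]. As $0\le N\le|\mathcal P|$, the claim follows. $\square$

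## 3 Binary $\ell_1$

For $n_*=0$ and $n_1=k$, Theorem 2 says that a typical matrix recovers $(1+o(1))\binom nk p_{cor}$ of the binary vectors with $k$ ones. We first restate this geometrically and then compare it with the decoder that has no objective.

### 3.1 $k$-sets and faces

View the columns of $A$ as $n$ Gaussian points in $\mathbb R^m$. Let $N^{aff}$ count the patterns in $\mathcal P$ for which some affine hyperplane contains the points labelled $*$ and strictly separates those labelled $0$ from those labelled $1$. For $n_*=0$ this is the number of $k$-sets, with $k=n_1$. For $n_1=0$ it is the number of $(k-1)$-faces of the convex hull, with $k=n_*$.

**Theorem 3.** (Gaussian $k$-sets and faces) *Under the assumptions of Theorem 2, $N^{aff}/\mathbb EN^{aff}\to1$ in $L^1$, and $\mathbb EN^{aff}\sim|\mathcal P|\,p_{cor}$.*

*Proof.* A pattern is counted when $A^Tv=\varrho\mathbf 1+s$ for some $v$, some $\varrho\in\mathbb R$ and some $s$ in the relative interior of $\mathcal O_\sigma^\circ$.

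If $\sigma$ is recovered, separation shows that the row space of $A$ meets the relative interior of $\mathcal C_\sigma^\circ$. So $N\le N^{aff}\le|\mathcal P|$, which settles $\alpha>\alpha_w$.

Conversely, a solution with $\varrho\ge0$ implies $A\mathcal C_\sigma\ne\mathbb R^m$. A solution with $\varrho\le0$ implies the same for $\mathcal C_\sigma^-=\mathcal O_\sigma\cap\{\sum w_i\ge0\}$. Thus $N^{aff}\le N+N^-$ almost surely, where $N^-$ is defined from the cones $\mathcal C^-_\sigma$.

Let $\alpha<\alpha_w$, and estimate $\mathbb EN^-$ as in Section 2.3, with the parameters for $l=m-1$. The normal cones of the first type now have $t\ge b\sqrt n$, so (6) gains a factor $e^{-cn}$. Faces of the second type have the same exponentially small bound as before. Hence $\mathbb EN^-\le e^{-cn}\mathbb EN$, and Theorem 2 finishes the proof. $\square$

### 3.2 Removing the objective

Let $N^0$ count the binary vectors with $k$ ones that are the only feasible point of (1). By Wendel's formula [18],

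$$\mathbb EN^0=\binom nk2^{1-n}\sum_{j<m}\binom{n-1}j .$$

This formula is also exact in every dimension, with a transition at $\alpha=1/2$. It does not describe a typical matrix.

**Theorem 4.** (Box feasibility – a single matrix) *Let $k/n\to p_1\in(0,1)$ with $p_1\ne1/2$, and let $m/n\to\alpha\in(0,1/2)$. Then $N^0\le e^{-cn}\,\mathbb EN^0$ with probability tending to one.*

*Proof.* Use (3) and the construction of $\Xi$ for the orthants $\mathcal O_\sigma$. Their $l$-faces span the spaces $\mathbb R^S$ with $|S|=l$, and $\mathbb EY_l=2^{1-n}\binom nk\binom nl$. Fix a small $\varepsilon>0$. The terms with $l\le(\alpha-\varepsilon)n$ carry an exponentially small share of the mean.

Let $\mathcal G$ be the event that the projection of $\mathbf 1$ onto the row space of $A$ has squared length at most $(\alpha+\varepsilon)n$. Then $\mathbb P(\mathcal G)\to1$. By Markov's inequality, it suffices to prove $\mathbb E[Y_l\mathbf 1_{\mathcal G}]\le e^{-cn}\mathbb EY_l$ for the remaining $l$.

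Draw the matrix and a mark from the joint law $\mathbb P(dB)\,\Xi(d\omega)/\mathbb EY_l$. By the calculation leading to (4), $\sigma$ and $S$ are uniform. Up to scale, $w$ and $y$ are half-normal vectors on $S$ and $S^c$, with signs prescribed by $\sigma$. Put $\tau=\frac2\pi(1-2p_1)^2$. Outside an event of probability $e^{-cn}$,

$$\frac{\langle\mathbf 1,y\rangle^2}{n|y|^2}=(1-\alpha)\tau+O(\varepsilon),\qquad \frac{\langle\mathbf 1,w\rangle^2}{n|w|^2}=\alpha\tau+O(\varepsilon).$$

Given the mark, the row space of $B$ is spanned by $y$ and $l$ further vectors. Their law is that of independent $\mathcal N(0,(I+ww^T)^{-1})$ vectors, reweighted by their squared determinant on $S$. The normalized weight has second moment $O(n^2)$, by the formula for $M$. By Cauchy–Schwarz, exponentially small probabilities remain exponentially small after reweighting.

Without the weight, the span of these vectors meets $w^\perp$ in a uniformly random subspace of dimension $l-1$. Also $y\in w^\perp$. So, outside an event of probability $e^{-cn}$, the projection of $\mathbf 1$ onto the row space of $B$ has squared length at least

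$$\big[(1-\alpha)\tau+\alpha(1-\tau)-O(\varepsilon)\big]n=\big[\alpha+(1-2\alpha)\tau-O(\varepsilon)\big]n .$$

This row space lies in that of $A$. For small $\varepsilon$, the bound is therefore incompatible with $\mathcal G$. $\square$

## 4 Conclusion

Below the phase transition, the finite dimensional recovery probability of [1] gives the number of signals recovered by a single Gaussian matrix, up to a factor $1+o(1)$. The same holds for the numbers of $k$-sets and faces of its columns.

The $\ell_1$ objective is what makes this possible. Without it, the average is dominated by rare matrices whose row space leans towards $\mathbf 1$. With it, the dominant faces are orthogonal to $\mathbf 1$, and Lemma 2 shows that no shift of the scalar model is favoured.

We have not treated the critical case $\alpha=\alpha_w$, the boundary $\alpha=p_*$ (which includes facets), or signals with $p_0\le p_1$. Nor does the theorem count the rare failures above the transition. There the scalar model would need $\lambda>1$, and the quadratic form in Lemma 2 is indefinite.
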